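# Functional estimation and change detection for time series varying on a polylogarithmic time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for nonstationary time series usually presumes that the parameters move on the time scale of the sample size $n$. We ask how much faster they may move. We consider a series with geometrically decaying dependence whose moments are driven by an unobserved, exogenous, homogeneous Markov chain with unknown state space and transition law. The moments lie in a known compact convex set, and the target is the running sum of an analytic function of them. Suppose that the chain leaves its state with probability at most $1/T$ per step. If $T\gg\log^2 n$, we construct an estimator which has the delta-method expansion at rate $\sqrt n$, uniformly in time. It yields a functional central limit theorem, a bootstrap, and a CUSUM test which is robust to fast nuisance changes. The same holds for analytic curves and for diffusions with bounded analytic coefficients, with higher powers of $\log n$. Conversely, for a non-affine function, no estimator attains the rate $\sqrt n$ over all switching models if $T\le c(\log n/\log\log n)^2$. For switching models with conditionally independent observations, the expansion is attainable if and only if $T/\log n\to\infty$.

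**Keywords:** locally stationary process; Markov switching; integrated parameter; minimax lower bound; bootstrap inference

## 1 Introduction

The asymptotic theory of nonstationary time series rests on a separation of two time scales. Serial dependence fades after a few observations, whereas the parameters move slowly. In the locally stationary models of Dahlhaus (1997) and Zhou and Wu (2009), the slow scale is the sample size $n$ itself. Long records often look different. Volatility may pass through thousands of regimes, and the current measured in nanopore sequencing shifts its level throughout the recording (Liu et al., 2025). Models for such data, like the Markov switching model of Hamilton (1989), have a time scale $T$ of their own, far smaller than $n$. This paper asks how large $T$ has to be for inference at the parametric rate.

We study a $d$-variate time series
$$
X_t=G_t(\boldsymbol\xi,\boldsymbol\epsilon_t),\qquad \mu_t=\mathbb E(X_t\mid\boldsymbol\xi)=m_t(\xi_t),\qquad t=1,\dots,n. \tag{1}
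$$
Here $\boldsymbol\epsilon_t=(\epsilon_t,\epsilon_{t-1},\dots)$ collects iid innovations, and the *environment* $\boldsymbol\xi=(\xi_1,\xi_2,\dots)$ is an unobserved Markov chain independent of them. The functions $G_t$ and $m_t$ are unknown, as are the state space and transition law of the chain. For a nonlinear function $f$, we want to estimate the realized integrated parameter
$$
F_n(u)=\frac1n\sum_{t\le un}f(\mu_t),\qquad u\in[0,1].
$$
If $X_t$ consists of powers and products of the raw data, then $f(\mu_t)$ may be a local variance, kurtosis, correlation or regression coefficient.

Our starting point is Mies (2023), who treats deterministic paths $\mu_t$ of bounded $p$-variation. He linearizes $f$ around a pilot estimator $\hat\mu_t$, and shows that the rescaled error has the same Gaussian limit as the delta-method term
$$
Z_n(u)=\frac1{\sqrt n}\sum_{t\le un}Df(\mu_t)(X_t-\mu_t).
$$
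This gives tests for a change in $f(\mu_t)$ which are robust to changes in other parameters. The pilot has to satisfy $\sum_t\|\hat\mu_t-\mu_t\|^2=o_P(\sqrt n)$.

Two observations suggest that $T\gg\sqrt n$ is needed for such a theory. First, take a symmetric two-state chain with switching probability $1/T$ in Gaussian noise. Even if the rest of the path is revealed, the state next to a switch is misjudged with probability bounded away from zero. Hence every pilot has an expected total squared error of order at least $n/T$. Second, an iid Bernoulli$(1/T)$ sequence can be read as noise around a constant mean, or as a noiseless path with about $2n/T$ breaks. For $f(x)=x^2$, the two values of $F_n(1)$ differ by about $1/T$. A bound on the number of breaks alone thus cannot take us beyond $\sqrt n$ breaks.

We show that the critical scale is nevertheless polylogarithmic. Let $f$ be analytic near a known compact convex set containing the $\mu_t$, let the dependence decay geometrically, and let the $X_t$ have $q>2$ moments. Suppose that the chain is homogeneous and leaves each state with probability at most $1/T$.

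1. If $T\gg\log^2n$, an explicit recursive estimator $M_n$ satisfies
$$
\sup_{u\in[0,1]}\big|\sqrt n\,(M_n(u)-F_n(u))-Z_n(u)\big|\xrightarrow{P}0, \tag{2}
$$
and a multiplier bootstrap is consistent (Theorems 3.3 and 3.4).
2. If $f$ is not affine and $2\le T\le c(\log n/\log\log n)^2$, the worst-case error of every estimator is at least of order $n^{-1/2+c/\sqrt T}\gg n^{-1/2}$ (Theorem 4.1).
3. If $f$ is not affine and the observations are independent given the environment, then (2) is attainable throughout the class if and only if $T/\log n\to\infty$ (Corollary 4.2).

The first result extends to analytic deterministic curves on time scales $\gg\log^3n$, and to diffusions with bounded analytic coefficients on time scales $\gg\log^4n$.

Earlier estimators of integrated nonlinear parameters are designed for parameters moving on the scale $n$; see Jacod and Rosenbaum (2013), Potiron and Mykland (2020), and Mies and Wilkens (2025). The same holds for the robust change-point tests of Zhou (2013) and Dette et al. (2019). The closest results on frequent changes are due to Hao et al. (2023) and Liu et al. (2025), who build on Müller and Stadtmüller (1999). They estimate second moments of stationary noise around a step function by linear extrapolation in the lag, under a lower bound on all regime lengths. No such bound holds here. A switching chain may produce about $n/T^2$ regimes of length one, and their contribution to $F_n$ can be much larger than $n^{-1/2}$. Nonparametric hidden Markov models have been studied with finitely many states (Gassiat et al., 2016), or with additive iid noise (Gassiat et al., 2020). We impose neither restriction, and we do not recover the hidden model.

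The estimator combines two classical devices. The first is the geometric series in independent factors, which estimates the reciprocal of a mean without bias (see Lyne et al., 2015). The Cauchy–Leray formula reduces every analytic $f$ to such reciprocals. The second is Richardson extrapolation, which Moulines et al. (2005) applied to the step size of a tracking algorithm. We place an extrapolation in the lag, of order $\log n$, inside every step of the recursion. The path $\mu_t$ is not smooth, but its conditional expectations are, and the remaining error is a sum of martingales. The lower bounds use the second moment method (Ingster and Suslina, 2003), and polynomial constructions akin to those of Polyanskiy et al. (2017) and Wu and Yang (2019).

Section 2 presents the model, and Section 3 the estimator and its limit theory. The lower bounds are given in Section 4, and change-point tests in Section 5. Appendix A contains further remarks, including the limitations of our results. The proofs are collected in Appendix B.

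### Notation

We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $\Rightarrow$ for weak convergence. The Euclidean norm is $\|\cdot\|$, and the supremum norm is $\|\cdot\|_\infty$. By $\|\cdot\|_q$ we denote the $L_q$ norm with respect to the innovations, for a fixed path $\boldsymbol\xi$. The forward difference operator is $\Delta$, and $B$ is a standard Brownian motion. Constants $C$ do not depend on $n$ and may change from line to line.

## 2 Model

Let $\epsilon_i$, $i\in\mathbb Z$, be iid and uniform on $[0,1]$. Let $\boldsymbol\xi$ be an independent homogeneous Markov chain on an arbitrary measurable space, with arbitrary initial law and transition kernel $K$. The observations are given by (1). The chain, the measurable functions $G_t$ and $m_t$, and the time scale $T$ may depend on $n$. The constants in the following assumptions may not.

We use the physical dependence measure of Wu (2005). Let $\tilde{\boldsymbol\epsilon}_{t,j}$ be the sequence $\boldsymbol\epsilon_t$ with $\epsilon_{t-j}$ replaced by an independent copy. We assume that for some $q>2$ and $\rho\in(0,1)$, for all paths $\boldsymbol\xi$, all $t$, and all $j\ge0$,
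$$
\|G_t(\boldsymbol\xi,\boldsymbol\epsilon_t)\|_q\le C_G,\qquad \|G_t(\boldsymbol\xi,\boldsymbol\epsilon_t)-G_t(\boldsymbol\xi,\tilde{\boldsymbol\epsilon}_{t,j})\|_q\le C_G\rho^j. \tag{A.1}
$$
The observations are called *conditionally independent* if $G_t$ depends on $\boldsymbol\epsilon_t$ only through $\epsilon_t$.

The functions $m_t$ take values in a known compact convex set $\mathcal M\subset\mathbb R^d$. They may carry a slow deterministic variation, in the sense that for some $p\in[1,2)$,
$$
\sum_{t<n}\|m_{t+1}-m_t\|_\infty^p\le C_m. \tag{A.2}
$$
No regularity in $t$ is required of any other feature of $G_t$.

The third assumption defines the time scale of the environment. Put $r=\lceil\log n\rceil$. For all $t$, all $h\ge1$, and all states $\xi$, we require
$$
\int\|m_t(\xi')-m_t(\xi)\|^2K^h(\xi,d\xi')\le C_m\frac hT,\qquad \big\|(K-I)^r(\varphi\circ m_t)\big\|_\infty\le\Big(\frac{C_\delta}T\Big)^r. \tag{A.3}
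$$
The second bound has to hold for every $\delta>0$ and every $\varphi$ which is holomorphic and bounded by one on the $\delta$-neighborhood of $\mathcal M$ in $\mathbb C^d$.

**Example 1** (Switching). We call $\boldsymbol\xi$ a *switching chain with time scale $T$* if $K=(1-1/T)I+K'/T$ for some Markov kernel $K'$. Then $K-I$ has operator norm at most $2/T$, and the chain moves within $h$ steps with probability at most $h/T$. Hence (A.3) holds for arbitrary $m_t$. This covers Markov switching among finitely or infinitely many regimes. It also covers an arbitrary deterministic sequence of regimes with independent geometric durations of mean at least $T$.

**Example 2** (Diffusions and curves). Let $\xi_t=D_{t/S}$, where $dD_s=\beta(D_s)\,ds+\sigma(D_s)\,dB_s$ is a multivariate diffusion, and let $m_t=m$. Suppose that $\beta$, $\sigma$ and $m$ do not depend on $n$, and extend to bounded holomorphic functions on a tube $\{\|\operatorname{Im}z\|<\delta_0\}$. Then (A.3) holds with $T=S/r^2$. If $\sigma=0$, it holds with $T=S/r$. The latter case includes deterministic curves $\mu_t=m(t/S)$. These claims are verified in Appendix A.

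**Example 3** (Local stationarity). If the chain has a single state, then (A.3) holds for every $T$. Our assumptions thus contain the model of Mies (2023) for $p<2$.

## 3 Estimating integrated parameters

We assume that
$$
f\text{ is real analytic on a neighborhood of }\mathcal M. \tag{A.4}
$$
Such a function is a mixture of reciprocals of affine functions.

**Lemma 3.1.** *Under (A.4), there are a compact set $\mathcal A$ of affine maps $A:\mathbb R^d\to\mathbb C$ with $\operatorname{Re}A\ge1$ on $\mathcal M$, and a finite complex measure $\nu$ on $\mathcal A$, such that on a neighborhood of $\mathcal M$*
$$
f(x)=\int\frac{\nu(dA)}{A(x)}.
$$

For instance, $(x_1x_2)^{-1/2}=\frac2\pi\int_0^{\pi/2}(x_1\cos^2s+x_2\sin^2s)^{-1}ds$ for $x_1,x_2>0$.

It remains to estimate $1/A(\mu_t)$. For iid data and large $k$, the recursion $U_t=1/k+(1-A(X_t)/k)U_{t+1}$ has a stationary solution with mean exactly $1/A(\mu)$. There is no nonlinearity bias, because $U_t$ is affine in each observation. Serial dependence can be handled by taking steps of length $L$. A moving environment, however, leaves a bias which decays only polynomially in $T$. To remove it, we replace the previous iterate by an extrapolation from several lags.

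For an integer $k\ge2$ and $r\ge3$, define $r$ nodes and their Lagrange weights by
$$
\mathcal H=\{1,2k^2\}\cup\{k^2i^2:i=1,\dots,r-2\},\qquad w_h=\prod_{h'\in\mathcal H\setminus\{h\}}\frac{h'}{h'-h}.
$$

**Lemma 3.2.** *We have $\sum_hw_h=1$. For an absolute constant $C$,*
$$
\sum_h|w_h|\le1+\frac C{k^2},\qquad\sum_hh|w_h|\le C. \tag{3}
$$
*Moreover, every sequence $\phi:\mathbb N_0\to\mathbb C$ satisfies*
$$
\Big|\phi(0)-\sum_hw_h\phi(h)\Big|\le(k^2r)^r\sup_x|\Delta^r\phi(x)|. \tag{4}
$$

The point of these nodes is that (3) holds uniformly in the order $r$. With the nodes $1,\dots,r$, the absolute weights would sum to $2^r-1$, and the recursion below would not be a contraction.

Set $U_t^A=0$ for $t>n$. For $t=n,n-1,\dots,1$, let
$$
U_t^A=\frac1k+\Big(1-\frac{A(X_t)}k\Big)\sum_{h\in\mathcal H}w_h\,U^A_{t+hL}. \tag{5}
$$
Our estimator is
$$
M_n(u)=\frac1n\sum_{t\le un}\operatorname{Re}\int U_t^A\,\nu(dA).
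$$
Denote $Q_n(u)=\operatorname{Var}(Z_n(u)\mid\boldsymbol\xi)$.

**Theorem 3.3.** *Let (A.1)–(A.4) hold. Choose integers $k\to\infty$ and $L\gg\log n$ such that*
$$
kL=n^{o(1)},\qquad k^2L\,(L+\log n)\ll T. \tag{6}
$$
*For conditionally independent observations, $L\gg\log n$ may be replaced by $L=1$. Then the expansion (2) holds. If in addition $Q_n(u)\xrightarrow{P}Q(u)$ for all $u$ and a nonrandom function $Q$, then*
$$
\sqrt n\,(M_n(u)-F_n(u))\Rightarrow B(Q(u))\qquad\text{in }D[0,1].
$$

*Remark 1.* Admissible $k$ and $L$ exist whenever $T\gg\log^2n$, and in the conditionally independent case whenever $T\gg\log n$. Only a lower bound on $T$ is needed to choose them. For example, $k=\lceil\log\log n\rceil$ and $L=kr$ serve all $T\ge(\log n)^{2+a}$, for any fixed $a>0$.

*Remark 2.* In Example 3, $Z_n$ is the process behind the limit in Mies (2023). For analytic $f$, we thus obtain that limit for every $p<2$ without any assumption on a pilot estimator.

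*Remark 3.* With a large fixed $k$, and $L$ a large multiple of $\log n$, the bound (7) below gives $\sup_u|M_n(u)-F_n(u)|=O_P(n^{-1/2})$ for $T\ge C\log^2n$, where $C$ is a sufficiently large constant. In the conditionally independent case, $L=1$ and $T\ge C\log n$ suffice.

The variance only has to be estimated consistently, so a crude pilot is enough. We use differences of adjacent blocks, as in Wu and Zhao (2007). Let $b=kL$. For $b\le t\le n-b$, let $\hat\mu_t$ be the projection onto $\mathcal M$ of the average of $X_{t-b+1},\dots,X_{t+b}$, and put
$$
D_t(X)=\frac1{\sqrt{2b}}\sum_{i=1}^b(X_{t+i}-X_{t+1-i}),\qquad\hat\zeta_t=Df(\hat\mu_t)D_t(X).
$$
Set $\hat\zeta_t=0$ for all other $t$. With iid standard normal multipliers $\omega_t$, independent of everything else, define
$$
\widehat Q_n(u)=\frac1n\sum_{t\le un}\hat\zeta_t^2,\qquad\widehat M_n(u)=\frac1{\sqrt n}\sum_{t\le un}\omega_t\hat\zeta_t.
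$$

**Theorem 3.4.** *Let (A.1)–(A.4) hold, and choose $k$ and $L$ as in Theorem 3.3. Then $\sup_u|\widehat Q_n(u)-Q_n(u)|\xrightarrow{P}0$, and*
$$
\sup_\Phi\Big|\mathbb E\big[\Phi(\widehat M_n)\mid X_1,\dots,X_n\big]-\mathbb E\big[\Phi(\sqrt n(M_n-F_n))\mid\boldsymbol\xi\big]\Big|\xrightarrow{P}0.
$$
*The supremum is over all functionals $\Phi$ which are bounded by one and $1$-Lipschitz in the supremum norm.*

This result needs neither convergence of $Q_n$ nor ergodicity of the environment.

## 4 The critical time scale

Fix $q$, $\rho$ and $C_G>\max_{x\in\mathcal M}\|x\|$. Let $\mathcal C_n(T)$ be the class of all models (1) which satisfy (A.1), in which $m_t=m$ takes values in $\mathcal M$, and in which $\boldsymbol\xi$ is a switching chain with time scale $T$. Let $\mathcal C_n^*(T)$ be the subclass with conditionally independent observations.

**Theorem 4.1.** *Let $f$ satisfy (A.4), and suppose that it is not affine on $\mathcal M$. There is a $c>0$ such that, for all large $n$ and every estimator $\widehat F$, the following hold.*

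*(i) If $2\le T\le c(\log n/\log\log n)^2$, then*
$$
\sup_{\mathcal C_n(T)}P\big(|\widehat F-F_n(1)|\ge c\,n^{-1/2+c/\sqrt T}\big)\ge\tfrac13.
$$

*(ii) If $2\le T\le\log n$, then*
$$
\sup_{\mathcal C^*_n(T)}P\big(|\widehat F-F_n(1)|\ge c\,n^{-1/2+c/T}\big)\ge\tfrac13.
$$

*Furthermore:*

*(iii) If $T_n\ge2$ and $\liminf T_n/\log n<\infty$, no estimators satisfy $\sqrt n(\widehat F_n-F_n(1))-Z_n(1)\xrightarrow{P}0$ along every sequence of models in $\mathcal C_n^*(T_n)$.*

In (i), the factor $n^{c/\sqrt T}$ is at least $(\log n)^{\sqrt c}$, so the parametric rate is lost throughout the stated range. In (ii), it is lost whenever $T\ll\log n$. Theorem 3.3 and part (iii) give the exact threshold under conditional independence.

**Corollary 4.2.** *Let $f$ be as in Theorem 4.1, and let $T_n\ge2$. An estimator satisfying (2) along every sequence of models in $\mathcal C_n^*(T_n)$ exists if and only if $T_n/\log n\to\infty$.*

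Unknown serial dependence therefore raises the critical time scale from $\log n$ to $(\log n)^{2+o(1)}$. The models in the proof are stationary, have Gaussian noise, and share the same transition kernel. The obstruction is that part of the variance of the hidden signal can be moved into the noise without a detectable change in the law of the data.

## 5 Change-point detection

Consider the hypothesis
$$
H_0:\ f(\mu_1)=\dots=f(\mu_n)\quad\text{almost surely}.
$$
Under $H_0$, the environment may still move $\mu_t$ within a level set of $f$, and it may change the dependence structure. Define the CUSUM statistic and its bootstrap version by
$$
S_n=\sqrt n\max_{l\le n}\big|M_n(\tfrac ln)-\tfrac lnM_n(1)\big|,\qquad\widehat S_n=\max_{l\le n}\big|\widehat M_n(\tfrac ln)-\tfrac ln\widehat M_n(1)\big|.
$$
For $\alpha\in(0,1)$, we reject $H_0$ if $P(\widehat S_n\ge S_n\mid X_1,\dots,X_n)\le\alpha$.

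**Proposition 5.1.** *Let the conditions of Theorem 3.4 hold. If $H_0$ is true and $P(Q_n(1)\ge c)\to1$ for some $c>0$, then the rejection probability tends to $\alpha$. If $\sqrt n\max_l|F_n(\frac ln)-\frac lnF_n(1)|\xrightarrow{P}\infty$, then it tends to one.*

For example, let $X_t=(Y_t,Y_t^2,Y_t^3,Y_t^4)$ for a scalar series $Y_t$. The set $\{x:x_2-x_1^2\ge c\}$ is convex, and for $c>0$ the variance, skewness and kurtosis are analytic on it. Any compact convex subset may serve as $\mathcal M$. The correlation of two series and the coefficients of a linear regression are treated in the same way, given a positive lower bound on the relevant covariance matrix. A mid-sample change of size $\gg n^{-1/2}$ in a regression slope is thus detected, even if the laws of the regressors and errors switch at rate $1/\log^3n$ per observation.

## Appendix A Further remarks

### Verification of Example 2

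The first bound in (A.3) holds with $S$ in place of $T$, because $m$ is bounded and Lipschitz and the coefficients are bounded.

For $\varphi$ as in (A.3), the function $\psi=\varphi\circ m$ is holomorphic and bounded by one on a tube whose width $\delta_1>0$ depends only on $\delta$ and $m$. Take $\delta_1\le\delta_0$, and let $\mathcal L$ be the generator. By Cauchy's estimate, applying $\mathcal L$ while shrinking the tube by $\delta_1/(2r)$ multiplies the supremum norm by at most $Cr^2$. Hence $\|\mathcal L^r\psi\|_\infty\le(Cr^2)^r$ on the real domain.

Dynkin's formula gives $(K-I)^r\psi=(\int_0^{1/S}P_s\,ds)^r\mathcal L^r\psi$, where $P_s$ is the semigroup. This is bounded by $(Cr^2/S)^r$. If $\sigma=0$, then $\mathcal L$ has first order, and $r^2$ may be replaced by $r$.

### Limitations

Under serial dependence, a factor $(\log\log n)^2$ remains between our upper and lower thresholds. The lower bounds concern estimation under switching. We do not claim that the powers of $\log n$ in Example 2 are optimal, or that the same thresholds are necessary for testing.

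The environment must be exogenous, which excludes leverage effects. Moreover, lagged products such as $Y_tY_{t-1}$ have means which depend on a pair of states, and the chain of pairs need not satisfy (A.3). Autocorrelations under a fast random environment are therefore not covered in general.

All results are asymptotic, and we have not studied finite sample performance.

## Appendix B Technical proofs

### B.1 The representation and the weights

*Proof of Lemma 3.1.* The function $f$ extends holomorphically to a complex neighborhood of $\mathcal M$. Choose a bounded convex domain $\Omega\supset\mathcal M$ in $\mathbb C^d$ with smooth boundary, whose closure lies in this neighborhood. Let $N(z)$ be its outer unit normal. The Cauchy–Leray formula for convex domains (Range, 1986, Section IV.3) provides a finite complex measure $\sigma$ on $\partial\Omega$ such that
$$
f(x)=\int_{\partial\Omega}\frac{f(z)}{y_z(x)^d}\,\sigma(dz),\qquad y_z(x)=\sum_{j=1}^d\overline{N_j(z)}(z_j-x_j),\qquad x\in\Omega.
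$$
By convexity, $\operatorname{Re}y_z(x)>0$. Let $x$ range over a compact neighborhood of $\mathcal M$ in $\Omega$. Then the values $y_z(x)$ form a compact subset of the open right half-plane, so they lie in a disc $|y-c|\le R'$ with $R'<c$. For $R\in(R',c)$, Cauchy's formula gives
$$
y^{-d}=\frac1{2\pi}\int_0^{2\pi}\frac{(c+Re^{is})^{-d}}{1-e^{-is}(y-c)/R}\,ds.
$$
For $y=y_z(x)$, the denominator is affine in $x$ and has real part at least $1-R'/R$. Rescaling it proves the claim. ∎

*Proof of Lemma 3.2.* The Lagrange weights reproduce constants, so they sum to one. Since $\sum_{h\ne1}1/h\le3/k^2$, we have $1\le w_1\le1+C/k^2$. Put $s=r-2$. For $1\le i\le s$,
$$
\prod_{j\le s,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(s!)^2}{(s-i)!\,(s+i)!}\le2.
$$
Therefore
$$
|w_{k^2i^2}|\le\frac1{k^2i^2-1}\cdot\frac2{|i^2-2|}\cdot2\le\frac C{k^2i^4},\qquad|w_{2k^2}|=\frac1{2k^2-1}\prod_{j\le s}\Big|1-\frac2{j^2}\Big|^{-1}\le\frac C{k^2}.
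$$
This proves (3).

By Newton's interpolation formula, the left side of (4) equals $\prod_{h\in\mathcal H}h$ times the modulus of the divided difference of $\phi$ at $\{0\}\cup\mathcal H$. For integer nodes $x_0<\dots<x_r$, and an integer $y\in(x_0,x_r)$ which is not a node,
$$
(x_r-x_0)\,\phi[x_0,\dots,x_r]=(y-x_0)\,\phi[x_0,\dots,x_{r-1},y]+(x_r-y)\,\phi[x_1,\dots,x_r,y].
$$
By induction on $x_r-x_0$, the divided difference is a convex combination of the numbers $\Delta^r\phi(x)/r!$. Finally, $\prod_hh\le k^{2r}(r!)^2$ and $r!\le r^r$. ∎

### B.2 Functional central limit theorem for $M_n(u)$

*Proof of Theorem 3.3.* Fix $A\in\mathcal A$, and drop it from the notation. All constants are uniform in $A$. For $t=1,\dots,n$, write
$$
\ell(x)=1-A(x)/k,\qquad\lambda_t=\ell(\mu_t),\qquad\theta_t=1/A(\mu_t),\qquad(Wx)_t=\sum_hw_hx_{t+hL}.
$$
Numerical sequences indexed by $1,\dots,n$ are extended by zero.

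Let $k$ exceed a sufficiently large constant. Let $L\ge5\log n/\log(1/\rho)$, or $L=1$ in the conditionally independent case. We construct an event $\mathcal E_n$, not depending on $A$, with $P(\mathcal E_n)\to1$ and
$$
\begin{aligned}
&\frac1{\sqrt n}\,\mathbb E\Big[\mathbf 1_{\mathcal E_n}\max_{l\le n}\Big|\sum_{t\le l}\big\{U_t-\theta_t+\theta_t^2\,(A(X_t)-A(\mu_t))\big\}\Big|\Big]\\
&\qquad\le C\Big\{\frac1{\sqrt k}+\frac{kL}{\sqrt T}+k\sqrt n\Big(\frac{Ck^2Lr}T\Big)^r+\frac{k^2L}{n^{a}}\Big\},
\end{aligned}\tag{7}
$$
where $a=\min(\frac12-\frac1q,\frac1p-\frac12)$. Under the conditions of the theorem, eventually $(Ck^2Lr/T)^r\le e^{-r}\le1/n$, and the right side tends to zero. By Lemma 3.1,
$$
Df(\mu_t)(X_t-\mu_t)=-\int\theta_t^2\,(A(X_t)-A(\mu_t))\,\nu(dA).
$$
Hence (2) follows by integrating (7) against $|\nu|$.

**Step (i): Truncation and stability.** Let $\tilde X_t=\mathbb E(X_t\mid\boldsymbol\xi,\epsilon_{t-L+1},\dots,\epsilon_t)$. By (A.1), $\|X_t-\tilde X_t\|_q\le C\rho^L$, and in the conditionally independent case $\tilde X_t=X_t$. Thus $\mathcal E_n=\{\max_t\|X_t-\tilde X_t\|\le n^{-3}\}$ has probability tending to one.

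Let $\tilde U_t$ solve (5) with $\tilde X_t$ in place of $X_t$. Given $\boldsymbol\xi$, the variable $(W\tilde U)_t$ is a function of $\epsilon_i$, $i>t$. It is therefore conditionally independent of $\tilde X_t$.

For $z\in\mathbb C$, we have $|1+z|^q\le1+q\operatorname{Re}z+C(|z|^2+|z|^q)$. Since $\operatorname{Re}A(\mu_t)\ge1$, this gives $\|\ell(\tilde X_t)\|_q^q\le1-q/k+C/k^2$. Together with (3), for large $k$,
$$
|\lambda_t|\le\|\ell(\tilde X_t)\|_q\le1-\frac3{4k},\qquad\Big(1-\frac3{4k}\Big)\sum_h|w_h|\le1-\frac2{3k}. \tag{8}
$$
Backward induction in (5) now yields $\|\tilde U_t\|_q\le2$.

On $\mathcal E_n$, we have $|U_t-\tilde U_t|\le\bar D_t$, where $\bar D_t=0$ for $t>n$ and
$$
\bar D_t=\Big(|\ell(\tilde X_t)|+\frac C{kn^3}\Big)\sum_h|w_h|\bar D_{t+hL}+\frac C{kn^3}|(W\tilde U)_t|.
$$
The same independence and (8) give $\mathbb E\bar D_t\le Cn^{-3}$. It thus suffices to prove (7) for $\tilde U_t$ and $\tilde X_t$, without the indicator.

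**Step (ii): The error equation.** Put $R_t=\tilde U_t-\theta_t$, $d_t=(W\theta)_t-\theta_t$, and $e_t=A(\tilde X_t)-A(\mu_t)$. Since $\theta_t=1/k+\lambda_t\theta_t$,
$$
R_t=\lambda_t(WR)_t+\chi_t,\qquad\chi_t=\lambda_td_t-k^{-1}e_t(W\tilde U)_t.
$$
Hence $R_t=\sum_{s\ge t}\Gamma_{ts}\chi_s$, where $\Gamma=\sum_{j\ge0}(\operatorname{diag}(\lambda)W)^j$. The entry $\Gamma_{ts}$ is measurable with respect to $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$, and it vanishes unless $L$ divides $s-t$.

Let $g_i$ be the probability that $i$ is visited by the defective renewal process which starts at zero and takes a step $hL$ with probability $(1-\frac3{4k})|w_h|$. By (3) and (8),
$$
|\Gamma_{ts}|\le g_{s-t}\le1,\qquad\sum_ig_i\le2k,\qquad\sum_ii\,g_i\le Ck^2L. \tag{9}
$$
Put $V_s=\sum_{t\le s}\Gamma_{ts}$. Then $V_s$ is $\mathcal F_s$-measurable and $|V_s|\le2k$. Moreover,
$$
\max_l\Big|\sum_{t\le l}R_t-\sum_{s\le l}V_s\chi_s\Big|\le\max_s|\chi_s|\sum_ii\,g_i.
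$$
As $\|\chi_s\|_q\le C$, the right side has expectation at most $Ck^2Ln^{1/q}$. It remains to bound, uniformly in $l$, the two sums
$$
\sum_{s\le l}V_s\lambda_sd_s\qquad\text{and}\qquad\sum_{s\le l}H_se_s,\quad\text{where } H_s=k^{-1}V_s(W\tilde U)_s-\theta_s^2. \tag{10}
$$

**Step (iii): The environment.** Let $\psi_s=1/A(m_s(\cdot))$, so that $\theta_s=\psi_s(\xi_s)$. By (A.2) and Hölder's inequality,
$$
\sum_{s\le n}|\theta_{s+j}-\psi_s(\xi_{s+j})|\le Cjn^{1-1/p},
$$
including the at most $j$ terms with $s+j>n$. By (3), at a cost of $CkLn^{1-1/p}$ we may replace $d_s$ in (10) by
$$
\Big[\sum_hw_hK^{hL}\psi_s-\psi_s\Big](\xi_s)+\sum_hw_hN_{s,hL},\qquad N_{s,j}=\psi_s(\xi_{s+j})-K^j\psi_s(\xi_s). \tag{11}
$$

For the first term, apply (4) to $\phi(x)=K^{xL}\psi_s(\xi_s)$. We have
$$
\Delta^r\phi(x)=K^{xL}(I+K+\dots+K^{L-1})^r(K-I)^r\psi_s(\xi_s).
$$
The functions $1/A$ are holomorphic and bounded by two on a fixed complex neighborhood of $\mathcal M$. So (A.3) bounds the first term of (11) by $(Ck^2Lr/T)^r$. Its contribution to (10) is at most $2kn$ times this bound.

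For the second term, (A.3) gives $\mathbb E(|N_{s,j}|^2\mid\mathcal F_s)\le Cj/T$. For fixed $j$, the variables $V_s\lambda_sN_{s,j}$ are martingale differences along each residue class of $s$ modulo $j$. Doob's inequality within the classes, and the Cauchy–Schwarz inequality across them, yield
$$
\mathbb E\max_l\Big|\sum_{s\le l}V_s\lambda_sN_{s,j}\Big|\le C\sqrt j\,\Big(\frac{nk^2j}T\Big)^{1/2}=Ckj\sqrt{n/T}.
$$
Summing over $j=hL$ with the weights $|w_h|$ gives $CkL\sqrt{n/T}$, by (3).

**Step (iv): The noise.** For a random sequence $x$, write $[x]^2=n^{-1}\sum_{t=1}^n\mathbb E|x_t|^2$. By (A.2) and (A.3), including the boundary terms,
$$
[\theta_{\cdot\pm j}-\theta]\le C\big(\sqrt{j/T}+j/\sqrt n\big). \tag{12}
$$
Put $\tau_n=\sqrt{L/T}+L/\sqrt n$. Then $[d]\le C\tau_n$ by Lemma 3.2.

Given $\boldsymbol\xi$, the variables $e_s(W\tilde U)_s$ are orthogonal along each residue class modulo $L$. So (9) gives
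$$
[R]\le2k[d]+\frac Ck\Big(\sum_ig_i^2\Big)^{1/2}\le C(k\tau_n+k^{-1/2}).
$$
The same bound holds for $W\tilde U-\theta=WR+d$.

Next, $V_s=1+\sum_hw_h(\lambda V)_{s-hL}$. Comparing with $\theta_s=1/k+\lambda_s\theta_s$, we find
$$
k^{-1}V_s-\theta_s=\sum_{t\le s}\Gamma_{ts}d_t',\qquad d'_t=\sum_hw_h(\lambda\theta)_{t-hL}-(\lambda\theta)_t.
$$
Since $\lambda_t\theta_t=\theta_t-1/k$ for $1\le t\le n$, the sequence $\lambda\theta$ also satisfies (12). Hence $[V/k-\theta]\le Ck\tau_n$. As $|V_s|\le2k$ and $|\theta_s|\le1$, we conclude that $[H]\le C(k\tau_n+k^{-1/2})$.

Let $\mathcal G_i=\sigma(\boldsymbol\xi,\epsilon_i,\epsilon_{i+1},\dots)$, and decompose
$$
e_s=\sum_{j=0}^{L-1}e_{s,j},\qquad e_{s,j}=\mathbb E(e_s\mid\mathcal G_{s-j})-\mathbb E(e_s\mid\mathcal G_{s-j+1}).
$$
By (A.1), $\|e_{s,j}\|_2\le C\rho^j$. The factor $H_s$ is $\mathcal G_{s+1}$-measurable, and it is independent of $e_{s,j}$ given $\boldsymbol\xi$. For fixed $j$, the products $H_se_{s,j}$ are thus reverse martingale differences. Doob's inequality gives
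$$
\mathbb E\max_l\Big|\sum_{s\le l}H_se_s\Big|\le C\sum_j\rho^j\sqrt n\,[H]\le C\sqrt n\,(k\tau_n+k^{-1/2}).
$$
This completes the proof of (7).

**Step (v): Gaussian approximation.** Fix the path $\boldsymbol\xi$, and let $\zeta_t=Df(\mu_t)(X_t-\mu_t)$. The projections of Step (iv), applied to $X_t$, and Burkholder's inequality give the standard bounds
$$
\|\operatorname{Cov}(X_s,X_t\mid\boldsymbol\xi)\|\le C\rho^{|s-t|},\qquad\Big\|\sum_sc_s(X_s-\mu_s)\Big\|_q^2\le C\sum_s\|c_s\|^2, \tag{13}
$$
for coefficients $c_s$ depending only on $\boldsymbol\xi$. In particular,
$$
Q_n(u)\le C,\qquad|Q_n(u)-Q_n(v)|\le C(|u-v|+1/n)^{1/2}. \tag{14}
$$

We use Theorem 3.1 of Mies and Steland (2023). It applies to centered scalar causal sequences with bounded moments of order $q>2$, whose physical dependence measure is $O(j^{-\beta})$ for some $\beta>1$. It couples them with independent centered Gaussian variables. The maximal difference of the two partial sums, divided by $\sqrt n$, then tends to zero in $L_2$, at a rate depending only on these bounds.

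Applied to $\zeta_t$, the coupling shows that $Q_n$ is uniformly within $o(1)$ of the variance function of the Gaussian partial sums. Hence $Q_n$ is uniformly within $o(1)$ of its running maximum $\bar Q_n$, and
$$
\sup_\Phi\big|\mathbb E[\Phi(Z_n)\mid\boldsymbol\xi]-\mathbb E[\Phi(B\circ\bar Q_n)\mid\boldsymbol\xi]\big|\to0 \tag{15}
$$
uniformly in $\boldsymbol\xi$, with $\Phi$ as in Theorem 3.4. If $Q_n\to Q$ pointwise in probability, then (14) shows that $Q$ is continuous and that the convergence is uniform. The weak convergence follows from (2) and (15). ∎

### B.3 Bootstrap inference

*Proof of Theorem 3.4.* We use the norm $[\cdot]$ from Step (iv), with the sum restricted to $b\le t\le n-b$. By (6), $b^2\ll T$ and $b=n^{o(1)}$. Decompose
$$
\begin{aligned}
\hat\zeta_t-D_t(\zeta)={}&Df(\hat\mu_t)D_t(\mu)+\big(Df(\hat\mu_t)-Df(\mu_t)\big)D_t(X-\mu)\\
&+D_t\big((Df(\mu_t)-Df(\mu_\cdot))(X_\cdot-\mu_\cdot)\big).
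\end{aligned}
$$
The bound (12) also holds for $\mu$. So the first term has norm at most $C\sqrt b(\sqrt{b/T}+b/\sqrt n)\to0$. By (13), the third has norm at most $C(\sqrt{b/T}+b/\sqrt n)\to0$.

For the second term, $\hat\mu_t-\mu_t$ is bounded, and $[\hat\mu-\mu]\le C(b^{-1/2}+\sqrt{b/T}+b/\sqrt n)\to0$. Since $\|D_t(X-\mu)\|_q\le C$ with $q>2$, Hölder's inequality shows that this term vanishes as well. As $[D_\cdot(\zeta)]\le C$, we may replace $\hat\zeta_t^2$ by $D_t(\zeta)^2$ in $\widehat Q_n$.

The conditional mean of $\sum_{t\le l}D_t(\zeta)^2$ is a weighted sum of the covariances $\operatorname{Cov}(\zeta_s,\zeta_{s'}\mid\boldsymbol\xi)$ with $s,s'\le l+b$. The weights are bounded by one. They equal $1-3|s-s'|/(2b)$ if $2b\le s,s'\le l-2b$ and $|s-s'|\le b$. By (13), the conditional mean is $nQ_n(l/n)+O(n/b+b)$.

To bound the fluctuation, replace $X_t$ by $\tilde X_t$, at a negligible cost in $L_1$. The squares are then conditionally independent along residue classes modulo $2b+L$, and they have bounded moments of order $q'=\min(q/2,2)>1$. For independent centered variables $Y_i$, von Bahr and Esseen (1965) show that $\mathbb E|\sum Y_i|^{q'}\le2\sum\mathbb E|Y_i|^{q'}$. The fluctuation is therefore $O_P(bn^{1/q'})=o_P(n)$.

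Thus $\widehat Q_n(u)-Q_n(u)\xrightarrow{P}0$ for each $u$. The convergence is uniform, by (14) and the monotonicity of $\widehat Q_n$. Given the data, $\widehat M_n$ has the law of $B\circ\widehat Q_n$. The second claim now follows from (2), (15), and the uniform continuity of $B$ on compact intervals. ∎

### B.4 Lower bounds

Since $f$ is not affine on $\mathcal M$, there are $x_0$ and $v$ such that $x_0+yv\in\mathcal M$ for $|y|\le1$, and $\phi(y)=f(x_0+yv)$ satisfies $\phi''(0)\ne0$. We may take $\|v\|$ as small as we like. All models below have the form $X_t=x_0+Y_tv$ with scalar $Y_t$. Put
$$
J=\lfloor\varepsilon\log n\rfloor,\qquad\varepsilon=\min\Big\{\frac1{40},\frac1{10\log(1/\rho)}\Big\}.
$$
Let $N_t$ be the partial sums of iid Bernoulli$(1/T)$ variables, with $N_0=0$. For real numbers $a_0,\dots,a_J$, set $a_j=0$ for $j>J$, and define $\gamma(h)=\mathbb Ea_{N_h}$.

**Lemma B.1.** *There is a $c_0\in(0,1]$ with the following property. Let $2\le T\le\log^3n$ and $L_0\in\{0,J\}$, and suppose that*
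$$
\sum_j|a_j|\le n^{-2/5},\qquad\sum_{h>L_0}\gamma(h)^2\le\frac{c_0^2}n. \tag{16}
$$
*Then for large $n$ there are two models $i=0,1$ in $\mathcal C_n(T)$, which lie in $\mathcal C_n^*(T)$ if $L_0=0$, such that the laws of the data have total variation distance at most $1/4+o(1)$. Under model $i$,*
$$
\begin{aligned}
F_n(1)&=\phi(0)+\tfrac12\phi''(0)\,(2n^{-2/5}+ia_0)+o_P(n^{-1/2}),\\
Z_n(1)&=\phi'(0)\,n^{-1/2}\textstyle\sum_tY_t+o_P(1).
\end{aligned}\tag{17}
$$
*All error terms are uniform in $T$ and $(a_j)$.*

*Proof.* **Step (i): The models.** Under model $i$, let $(y_j)_{j\in\mathbb Z}$ and $(e_t)_{t\in\mathbb Z}$ be centered stationary Gaussian sequences, independent of each other and of $N$. Their autocovariances are, respectively,
$$
\alpha_i(j)=2n^{-2/5}\mathbf 1_{j=0}+ia_{|j|}\qquad\text{and}\qquad\mathbf 1_{h=0}-i\gamma(|h|)\mathbf 1_{|h|\le L_0}.
$$
Both are nonnegative definite for large $n$, by (16). Let $\eta_t$ be $y_{N_t}$ clipped to $[-1,1]$, and set $Y_t=\eta_t+e_t$. The environment $\xi_t=(y_{N_t+j})_{j\in\mathbb Z}$ is shifted with probability $1/T$ and otherwise stays put. It is thus a switching chain, and $\mu_t=x_0+\eta_tv$.

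The spectral density of $e$, normalized to equal one for standard white noise, is a trigonometric polynomial of degree at most $L_0$. It lies within $(2J+1)n^{-2/5}$ of one. So $e$ is an invertible moving average of standard normal variables, with coefficients $\beta_0,\dots,\beta_{L_0}$. Kolmogorov's formula gives $\beta_0^2\ge1-(2J+1)n^{-2/5}$. Consequently, for large $n$,
$$
\sum_{j\ge1}\beta_j^2\le(2J+2)n^{-2/5}\le\rho^{2J}.
$$
Hence (A.1) holds if $\|v\|$ is small.

**Step (ii): The expansions.** With probability tending to one, no clipping occurs, so we may work with $\eta_t=y_{N_t}$. Let $R=\lceil\log^5n\rceil$. By Chernoff's bound, with probability tending to one, $N_t-N_s>J$ for all $s,t\le n$ with $t-s>R$.

Given such a path $N$, the $\eta_t$ are $R$-dependent centered Gaussian variables with variance $\alpha_i(0)\le3n^{-2/5}$. The averages of $\eta_t$, of $\eta_t^2-\alpha_i(0)$, and of $|\eta_t|^3$ are therefore $o_P(n^{-1/2})$. A Taylor expansion gives the first line of (17).

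Moreover, $Z_n(1)=n^{-1/2}\sum_t\phi'(\eta_t)e_t$. Replacing $\phi'(\eta_t)$ by $\phi'(0)$ causes an error with second moment $O(n^{-2/5})$. Together with $n^{-1/2}\sum_t\eta_t=o_P(1)$, this gives the second line.

**Step (iii): The data are nearly Gaussian.** Given $N$, the vector $Y$ is centered Gaussian. On the event from Step (ii), its covariance matrix is
$$
\Sigma_N=\operatorname{Cov}(e)+\big(\alpha_i(N_t-N_s)\mathbf 1_{|s-t|\le R}\big)_{s,t\le n}.
$$
For every $N$, the operator norm of $\Sigma_N-I$ is at most $CRn^{-2/5}$. Up to $o(1)$ in total variation, the law of $Y$ is thus the mixture $P_i=\mathbb E\,\mathcal N(0,\Sigma_N)$.

Let $\bar\Sigma_i=\mathbb E\Sigma_N$, $\bar P_i=\mathcal N(0,\bar\Sigma_i)$, and $E_N=\bar\Sigma_i^{-1/2}(\Sigma_N-\bar\Sigma_i)\bar\Sigma_i^{-1/2}$. For an independent copy $N'$ of $N$, a Gaussian integral and the series of the logarithm give
$$
1+\chi^2(P_i\|\bar P_i)=\mathbb E\det(I-E_NE_{N'})^{-1/2}\le e^{CR^4n^{-3/5}}\,\mathbb E\exp\big(\tfrac12\operatorname{tr}E_NE_{N'}\big). \tag{18}
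$$

Fix $N'$. The trace has mean zero, and it is linear in the entries of $\Sigma_N-\bar\Sigma_i$, with coefficients bounded by $CRn^{-2/5}$. Changing one increment of $N$ alters at most $2R^2$ entries, each by at most $Cn^{-2/5}$. By the bounded differences inequality, the last expectation in (18) is at most $\exp(CR^6n^{-3/5})$. Hence $\chi^2(P_i\|\bar P_i)\to0$.

**Step (iv): Comparison.** The $(s,t)$ entry of $\bar\Sigma_1-\bar\Sigma_0$ is $\gamma(|s-t|)\mathbf 1_{L_0<|s-t|\le R}$. By (16), this matrix has squared Frobenius norm at most $2c_0^2$. The determinant formula in (18), applied to two fixed Gaussian laws, gives $\chi^2(\bar P_1\|\bar P_0)\le e^{Cc_0^2}-1$. For small $c_0$, their total variation distance is at most $1/4$. ∎

*Proof of Theorem 4.1.* Suppose that (16) holds and that $\sqrt n\,a_0$ is bounded away from zero. By (17) and Le Cam's two-point argument, every estimator then errs by at least $|\phi''(0)|a_0/5$ with probability at least $3/8-o(1)$, under one of the two models. It remains to choose the $a_j$. Write $\bar\pi=1-1/T$.

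**Part (i).** Let $L_0=J$ and $H=10JT$. With the Chebyshev polynomial $\mathcal T_J$, define
$$
P(h)=\frac1\Theta\,\mathcal T_J\Big(\frac{H+J-2h}{H-J}\Big),\qquad\Theta=\mathcal T_J\Big(\frac{H+J}{H-J}\Big)\ge\max\Big\{1,\frac12e^{2J/\sqrt{10T}}\Big\}.
$$
Set
$$
a_j=\kappa\,(T-1)^j\Delta^jP(0),\qquad\kappa=\frac{c_0}{2\sqrt{nT}}\,e^{2J/\sqrt{10T}}.
$$
Then $a_0=\kappa$, and Newton's forward formula gives $\gamma(h)=\kappa\bar\pi^hP(h)$.

We use the bound $|\mathcal T_J(z)|\le(2|z|+1)^J$ for $z\in\mathbb C$. For $J\le h\le H$, we have $|P(h)|\le1/\Theta$. For $h>H$, we have $\Theta|P(h)|\le(7h/H)^J\le e^{h/(2T)}$. Therefore
$$
\sum_{h>J}\gamma(h)^2\le\frac{\kappa^2}{\Theta^2}\sum_{h\ge1}e^{-h/T}\le\frac{\kappa^2T}{\Theta^2}\le\frac{c_0^2}n.
$$

For $|z|\le2H$, we have $|P(z)|\le13^J$. Cauchy's estimate gives
$$
|\Delta^jP(0)|\le\max_{[0,J]}|P^{(j)}|\le j!\,H^{-j}13^J,
$$
so that $|a_j|\le\kappa\,10^{-j}13^J$. Thus $\sum_j|a_j|\le n^{-1/2}e^{4J}\le n^{-2/5}$, and (16) holds.

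If $T\le c(\log n/\log\log n)^2$ with $c$ small, then $e^{J/\sqrt{10T}}\ge\log n\ge\sqrt T$. Hence $a_0\ge\frac12c_0n^{-1/2}e^{J/\sqrt{10T}}$, which proves (i).

**Part (ii).** Let $L_0=0$ and $\kappa=c_0n^{-1/2}e^{J/(2T)}$. Define the $a_j$ by
$$
\sum_ja_jx^j=\frac\kappa T\sum_{l=0}^{J-1}\big(\bar\pi(1-x)\big)^l.
$$
Then $\sum_j|a_j|\le\kappa2^J\le n^{-2/5}$. Since $\sum_hP(N_h=j)z^h=(z/T)^j(1-\bar\pi z)^{-j-1}$, summing the geometric series gives
$$
\sum_{h\ge0}\gamma(h)z^h=\kappa\Big\{1-\Big(\frac{\bar\pi(1-z)}{1-\bar\pi z}\Big)^J\Big\}.
$$
On the unit circle, the inner fraction has modulus at most $2\bar\pi/(1+\bar\pi)\le e^{-1/(2T)}$. Parseval's identity yields $\sum_{h\ge1}\gamma(h)^2\le\kappa^2e^{-J/T}=c_0^2/n$, so (16) holds. Finally,
$$
a_0=\kappa(1-\bar\pi^J)\ge c_0n^{-1/2}e^{J/(2T)}(1-e^{-J/T}). \tag{19}
$$
For $T\le\log n$, the last factor is bounded away from zero. This proves (ii).

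**Part (iii).** Pass to a subsequence with $T_n=O(\log n)$, and use the models of part (ii). By (19), $\sqrt n\,a_0$ is bounded away from zero. Suppose that the stated expansion held under both models. By (17), under model $i$,
$$
\widehat F_n-\phi'(0)\frac1n\sum_tY_t=\phi(0)+\tfrac12\phi''(0)(2n^{-2/5}+ia_0)+o_P(n^{-1/2}).
$$
The left side is a function of the data. It would separate the two models with error probabilities tending to zero, contradicting Lemma B.1. ∎

### B.5 Properties of the CUSUM test

*Proof of Proposition 5.1.* Suppose that $H_0$ holds. There are sets of environment paths, with probability tending to one, on which $f(\mu_t)$ is constant and $Q_n(1)\ge c$. We may choose them such that (2) and $\sup_u|\widehat Q_n(u)-Q_n(u)|\to0$ hold in conditional probability along every sequence of paths from these sets.

Fix such a sequence. By (14), every subsequence has a further subsequence along which $Q_n$ converges uniformly to a continuous nondecreasing $Q$ with $Q(1)>0$. By (15), the law of $S_n$ then converges to that of
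$$
S=\sup_u|B(Q(u))-uB(Q(1))|.
$$
The bootstrap law of $\widehat S_n$ converges in probability to the same limit.

The supremum norm of a centered continuous Gaussian process has no atom, except possibly at zero (Tsirelson, 1975). An atom at zero is excluded, because the process has variance $Q(1)/4>0$ at $u=1/2$. The bootstrap distribution function therefore converges uniformly, and the p-value is asymptotically uniform. Hence the conditional rejection probability tends to $\alpha$ along every such sequence of paths, and so does the unconditional one.

In general, $\widehat S_n=O_P(1)$ by Theorem 3.4 and (14). Moreover, $S_n$ differs from $\sqrt n\max_l|F_n(\frac ln)-\frac lnF_n(1)|$ by $O_P(1)$. This proves the second claim. ∎
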